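# A Short Proof of Uniform Strong Consistency of Kernel Estimation in a Bandit Problem with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bandit problem with covariates, the sample available for an arm is selected on the basis of earlier rewards, which complicates the analysis of regression estimators. Qian and Yang (2016) proved by chaining that the Nadaraya-Watson estimator is strongly consistent in $L_\infty$ norm under randomized allocation if $nh_n^{2d}\pi_n^4/\log n\to\infty$, where $h_n$ is the bandwidth and $\pi_n$ is the exploration probability. We give a short, self-contained proof from one exponential moment bound. It needs no chaining, no partition of the covariate space and no separate estimate of the denominator, and it works under the weaker condition $nh_n^d\pi_n/\log n\to\infty$. The same bound removes the logarithmic factor from their expected regret rate for this strategy.

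**Keywords:** contextual bandit problem, exponential moment, nonparametric regression, randomized allocation, strong consistency

## 1. Introduction

The multi-armed bandit problem, which goes back to Robbins (1952), asks a player to choose repeatedly among arms with unknown reward distributions. In the version with covariates, introduced by Woodroofe (1979), the player sees a vector $x$ before each choice, and arm $i$ pays $f_i(x)$ on average. The functions $f_i$ must then be learned from data that the player's own decisions have selected.

The nonparametric theory begins with Yang and Zhu (2002), who combine randomized allocation with histogram and nearest neighbor estimators. Minimax regret rates are obtained by Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). For kernel estimators, the basic result is Theorem 1 of Qian and Yang (2016), which establishes uniform strong consistency. Its proof combines a martingale Bernstein inequality, a lower tail inequality for dependent Bernoulli variables, and a chaining lemma. These are applied on two partitions of the covariate space, one for the denominator of the estimator and one for the numerator. Arya and Yang (2020) extend the theorem to delayed rewards, with the same powers $h^{2d}\pi^4$ in the condition.

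A related literature studies uniform convergence of kernel estimators outside the bandit setting (e.g., Devroye, 1978; Einmahl and Mason, 2005; Hansen, 2008). The closest work there is Wang and Chan (2014), who bound kernel-weighted martingales by truncation, a martingale tail inequality and a union bound over one fine grid. Their route can replace chaining in the present problem, and the truncation can be dropped under our moment assumption. This gives the simplest alternative proof that we know. However, it treats only the numerator, so the denominator still needs its own concentration inequality and covering argument.

In this paper we prove the theorem of Qian and Yang without bounding either part of the ratio on its own. For nonnegative weights $w_j$, errors $\varepsilon_j$ and $a>0$, the two inequalities
$$\sum_j w_j(\pm\varepsilon_j-a)<0$$
imply both that $\sum_j w_j>0$ and that the weighted mean of the errors lies in $(-a,a)$. Exploration gives these sums a negative drift, so their exponential moments decay faster than every power of $n$. Integrating the exponential over the covariate space then gives uniformity.

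The devices involved are not new. Rewriting the deviation of a ratio as the sign of a sum is standard; see de la Peña (1999) for exponential bounds on martingale ratios, and Louani (1999) and Joutard (2006) for large deviations of the Nadaraya-Watson estimator with independent data. Bounding a supremum by the integral of an exponential is the method of Salem and Zygmund (1954) for random trigonometric polynomials; see also Kahane (1985, Chapter 6). Our crude Lipschitz estimate is the usual one from grid proofs such as that of Wang and Chan (2014). Our contribution is to combine these devices with the exploration probability, so that one elementary lemma carries the whole proof.

Sections 2 and 3 describe the model and the allocation strategy. Section 4 states the consistency theorem and, as a by-product, a finite-time regret bound. Section 5 concludes, and Appendix A contains all proofs.

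## 2. Problem Setup

There are $l\ge2$ arms with mean reward functions $f_i:[0,1]^d\to\mathbb R$. In round $n$ the player observes a covariate $X_n$, selects an arm $I_n$ and receives
$$Y_{I_n,n}=f_{I_n}(X_n)+\varepsilon_n .$$
Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ rounds, and let $\mathcal G_n=\sigma(\mathcal F_{n-1},X_n,I_n)$. The covariate $X_n$ has law $P_X$ and is independent of $\mathcal F_{n-1}$, and $E(\varepsilon_n\mid\mathcal G_n)=0$. The error distribution may depend on the covariate, the arm and the past.

With $f^*=\max_i f_i$, the cumulative regret is
$$R_N=\sum_{n=1}^N\big(f^*(X_n)-f_{I_n}(X_n)\big).$$
An allocation rule is called strongly consistent if $R_N/N\to0$ almost surely.

**Remark 1.** Qian and Yang (2016) display only $X_n$ in the conditioning of their error assumptions. Their proof conditions on the past and the selected arm as well, when it applies their martingale inequality, and we make this convention explicit. Conditioning on $X_n$ alone would not suffice. If all $f_i$ vanish and every $\varepsilon_n$ equals the same fair random sign, independent of the covariates, then every weighted mean of rewards equals that sign.

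## 3. Algorithm

Fix a kernel $K:\mathbb R^d\to[0,\infty)$, positive bandwidths $h_n$, and positive numbers $\pi_n$ that decrease to zero and satisfy $(l-1)\pi_n\le1$. After $n$ rounds, the Nadaraya-Watson estimator for arm $i$ is
$$\hat f_{i,n+1}(x)=\frac{\sum_{j\le n:\,I_j=i}Y_{i,j}\,K\big((x-X_j)/h_n\big)}{\sum_{j\le n:\,I_j=i}K\big((x-X_j)/h_n\big)}.\tag{1}$$
Any fixed value may be assigned when the denominator vanishes. The randomized allocation strategy is as follows.

**STEP 1.** Use the first $n_0l$ rounds to play every arm $n_0$ times.

**STEP 2.** In each later round $n$, find an arm $\hat i_n$ that maximizes $\hat f_{i,n}(X_n)$.

**STEP 3.** Using fresh randomness, play each arm other than $\hat i_n$ with probability $\pi_n$, and play $\hat i_n$ otherwise. Record the reward and return to Step 2.

Fix an integer $n_1\ge n_0l$ such that $l\pi_j\le1$ for all $j>n_1$. Then
$$P(I_j=i\mid\mathcal F_{j-1},X_j)\ge\pi_j\qquad(1\le i\le l,\ j>n_1).\tag{2}$$
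This is the only property of the strategy used in the proof of Theorem 1.

## 4. Kernel Regression Procedures

We first state the consistency theorem and then record what its proof gives in finite time. The assumptions are numbered as in Qian and Yang (2016).

### 4.1 Strong Consistency

**Assumption 0.** *For some $v,c>0$, we have $E(|\varepsilon_n|^k\mid\mathcal G_n)\le k!\,v^2c^{k-2}/2$ almost surely for all integers $k\ge2$ and $n\ge1$.*

**Assumption 1.** *Each $f_i$ is continuous on $[0,1]^d$.*

**Assumption 2.** *The law $P_X$ has a density that is at least $\underline c>0$ on $[0,1]^d$.*

**Assumption 3.** *For some $\lambda>0$, we have $|K(u)-K(u')|\le\lambda\|u-u'\|_\infty$ for all $u,u'$.*

**Assumption 4.** *For some $0<L_1\le L$, $c_3>0$ and $c_4\ge1$,*
$$c_3\,I(\|u\|_\infty\le L_1)\le K(u)\le c_4\,I(\|u\|_\infty\le L)\quad\text{for all }u.$$

**Theorem 1.** *Under Assumptions 0-4, if $h_n\to0$ and*
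$$\frac{nh_n^d\pi_n}{\log n}\to\infty,\tag{3}$$
*then $\|\hat f_{i,n}-f_i\|_\infty\to0$ almost surely for every arm $i$.*

Since $h_n^{2d}\pi_n^4\le h_n^d\pi_n$ for large $n$, this contains Theorem 1 of Qian and Yang (2016). Their further requirements that the density be continuous and bounded above are not needed. Because only (2) is used, the theorem also covers a kernel estimator that runs as a candidate in their model combining strategy.

Condition (3) is the familiar bandwidth condition for independent data, with $n$ replaced by $n\pi_n$. The gain comes from keeping the ratio intact. The denominator of (1) is only guaranteed to be of order $nh_n^d\pi_n$, while the variance of the noise in the numerator can be of order $nh_n^d$. Separate uniform bounds pay for both extremes, although the variance is large only where the denominator is large too.

**Corollary 1.** *Under the conditions of Theorem 1, the strategy of Section 3 is strongly consistent.*

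### 4.2 Finite-Time Regret Analysis

Let $A>0$ be an upper bound for all the functions $f^*-f_i$. For $n>n_1$, define
$$\omega_n=\max_i\sup_{\|x-y\|_\infty\le Lh_n}|f_i(x)-f_i(y)|,\qquad \mu_n=\underline c\,(n-n_1)\,\pi_n\min\{L_1h_n,1\}^d .$$
Here $\omega_n$ bounds the bias. The quantity $\mu_n$ is a lower bound for the expected number of observations of a given arm near a given point.

In their finite-time analysis, Qian and Yang (2016) switch to the uniform kernel $I(\|u\|_\infty\le L)$ wherever the denominator of (1) is too small. The results of this subsection hold with or without that switch.

**Theorem 2.** *Under Assumptions 0-2 and 4, there is a constant $b>0$, depending only on $A,v,c,c_3,c_4$, such that for all $N\ge n_1+2$,*
$$ER_N\le A(n_1+1)+\sum_{n=n_1+1}^{N-1}\Big(2\omega_n+\frac{8l}{\sqrt{b\mu_n}}+A(l-1)\pi_n\Big).$$
*Moreover, for $0<\delta<1/2$, with probability at least $1-2\delta$,*
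$$R_N\le A(n_1+1)+\sum_{n=n_1+1}^{N-1}\Big(2\omega_n+2\sqrt{\frac{\log(4lN/\delta)}{b\mu_n}}+A(l-1)\pi_n\Big)+A\sqrt{\frac N2\log\frac1\delta}.$$

The second bound has the same bias, standard error and exploration terms as Theorem 2 of Qian and Yang (2016), with different constants. A rate follows once the smoothness is specified.

**Assumption 5.** *For some $\rho>0$ and $0<\kappa\le1$, we have $|f_i(x)-f_i(y)|\le\rho\|x-y\|_\infty^\kappa$ for all $i,x,y$.*

**Corollary 2.** *Under Assumptions 0, 2, 4 and 5, let $h_n=L^{-1}n^{-1/(3\kappa+d)}$ and $\pi_n=(l-1)^{-1}n^{-\kappa/(3\kappa+d)}$. Then*
$$ER_N=O\big(N^{1-\frac1{3+d/\kappa}}\big).$$

Corollary 2 of Qian and Yang (2016) gives this rate, for the same tuning, with an additional factor $\log^{1/2}N$. The exponent remains larger than the minimax exponent $1-1/(2+d/\kappa)$.

## 5. Conclusions

Uniform strong consistency of kernel estimation under randomized allocation follows from one exponential moment bound and an integration over the covariate space. The argument weakens the condition on the tuning sequences and also yields a regret bound. We have not revisited the analysis of the combining weights or the regret of the UCB-type algorithm in Qian and Yang (2016), which are separate results.

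## Appendix A. Lemmas and Proofs

### A.1 Proof of Theorem 1

Fix an arm $i$ and a number $a>0$. For $x\in[0,1]^d$ and $j\le n$, define
$$w_{n,j}(x)=\frac{I(I_j=i)}{c_4}K\Big(\frac{x-X_j}{h_n}\Big)\in[0,1],\qquad S_n^\pm(x)=\sum_{j=1}^nw_{n,j}(x)(\pm\varepsilon_j-a).$$
If both $S_n^+(x)$ and $S_n^-(x)$ are negative, then $|\sum_jw_{n,j}(x)\varepsilon_j|<a\sum_jw_{n,j}(x)$. In particular, the denominator of (1) is positive. Since $|f_i(X_j)-f_i(x)|\le\omega_n$ whenever $w_{n,j}(x)>0$, we obtain
$$\max\{S_n^+(x),S_n^-(x)\}<0\quad\Longrightarrow\quad|\hat f_{i,n+1}(x)-f_i(x)|\le\omega_n+a.\tag{4}$$

Below, $S_n$ stands for either $S_n^+$ or $S_n^-$. We twice use the fact that, for $x\in[0,1]^d$, the set $\{y\in[0,1]^d:\|y-x\|_\infty\le r\}$ has volume at least $\min\{r,1\}^d$.

**Lemma 1.** *Let $t=\min\{\frac1{2c},\frac a{2v^2}\}$ and $\gamma(a)=1-\exp(-\frac{tac_3}{2c_4})$. Under Assumptions 0, 2 and 4, for all $n>n_1$ and $x\in[0,1]^d$,*
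$$Ee^{tS_n(x)}\le e^{-\gamma(a)\mu_n}.$$

**Proof of Lemma 1.** For $|s|\le1/(2c)$, expanding the exponential and using Assumption 0 gives
$$E(e^{s\varepsilon_j}\mid\mathcal G_j)\le1+\frac{v^2s^2}2\sum_{k\ge0}(c|s|)^k\le e^{v^2s^2}.$$
The weight $w=w_{n,j}(x)$ is $\mathcal G_j$-measurable, so we may take $s=\pm tw$. As $v^2tw\le a/2$,
$$E\big(e^{tw(\pm\varepsilon_j-a)}\mid\mathcal G_j\big)\le e^{v^2t^2w^2-taw}\le e^{-taw/2}.$$
The right side is always at most $1$, and it is at most $1-\gamma(a)$ on the event $\{I_j=i,\ \|X_j-x\|_\infty\le L_1h_n\}$. For $n_1<j\le n$, by (2), Assumption 2 and $\pi_j\ge\pi_n$, this event has conditional probability at least $q=\underline c\,\pi_n\min\{L_1h_n,1\}^d$ given $\mathcal F_{j-1}$. Hence
$$E\big(e^{tw(\pm\varepsilon_j-a)}\mid\mathcal F_{j-1}\big)\le1-\gamma(a)q\le e^{-\gamma(a)q}\qquad(n_1<j\le n),$$
and the left side is at most $1$ for $j\le n_1$. The $j$th term of $S_n(x)$ is $\mathcal F_j$-measurable. Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_0$ therefore proves the lemma, since $(n-n_1)q=\mu_n$. $\square$

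**Proof of Theorem 1.** With $t$ as in Lemma 1, put
$$T=\sum_{j\ge1}\frac{|\varepsilon_j|+a}{j^2},\qquad Z_n=n^{4d}\int_{[0,1]^d}e^{tS_n(y)}\,dy .$$
Since $E|\varepsilon_j|\le v$, we have $ET<\infty$. Condition (3) gives $\mu_n/\log n\to\infty$, so by Tonelli's theorem and Lemma 1,
$$E\sum_{n>n_1}Z_n\le\sum_{n>n_1}n^{4d}e^{-\gamma(a)\mu_n}<\infty .$$
Thus, almost surely, $T<\infty$ and $Z_n\to0$. Fix such an outcome.

For all large $n$ we have $\lambda T\le n$ and, by (3), $1/h_n\le n$. If $\|x-y\|_\infty\le n^{-4}$, Assumption 3 then gives
$$|S_n(x)-S_n(y)|\le\frac{\lambda}{n^4h_n}\sum_{j=1}^n(|\varepsilon_j|+a)\le\frac{\lambda}{n^3}\,n^2T\le1 .$$
For any $x\in[0,1]^d$, these points $y$ fill a volume at least $n^{-4d}$ of the unit cube, so $Z_n\ge e^{t(S_n(x)-1)}$. Consequently,
$$\sup_{x\in[0,1]^d}S_n(x)\le1+t^{-1}\log Z_n\longrightarrow-\infty .$$
This holds almost surely for both signs. By (4), almost surely $\|\hat f_{i,n+1}-f_i\|_\infty\le\omega_n+a$ for all large $n$. Uniform continuity gives $\omega_n\to0$, and taking $a=1,\frac12,\frac13,\dots$ finishes the proof. $\square$

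### A.2 Proof of Corollary 1

We use the usual split of the regret into estimation and exploration terms (Yang and Zhu, 2002; Qian and Yang, 2016). For $n>n_1$, let
$$D_n=f^*(X_{n+1})-f_{\hat i_{n+1}}(X_{n+1}),\qquad B_n=I(I_{n+1}\ne\hat i_{n+1}).$$
The regret in round $n+1$ is at most $D_n+AB_n$, and $\hat i_{n+1}$ maximizes the estimated reward. Therefore
$$R_N\le A(n_1+1)+\sum_{n=n_1+1}^{N-1}(D_n+AB_n),\qquad D_n\le2\max_i|\hat f_{i,n+1}(X_{n+1})-f_i(X_{n+1})|.\tag{5}$$
Each $B_n$ is $\mathcal F_{n+1}$-measurable, and $P(B_n=1\mid\mathcal F_n)=(l-1)\pi_{n+1}$ is nonrandom. Hence the $B_n$ are independent Bernoulli variables whose means tend to zero. By the strong law of large numbers, their averages tend to zero almost surely. Theorem 1 gives $D_n\to0$ almost surely, so (5) yields $R_N/N\to0$. $\square$

### A.3 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** The function $\gamma(a)/a^2$ is continuous and positive on $(0,A]$, and it tends to $c_3/(4c_4v^2)$ as $a\downarrow0$. Let $b>0$ be its infimum on that interval. By (4), Markov's inequality and Lemma 1,
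$$P\big(|\hat f_{i,n+1}(x)-f_i(x)|>\omega_n+a\big)\le2e^{-ba^2\mu_n}\qquad(0<a\le A).$$
The same bound holds for the estimator based on the uniform kernel, because $c_4I(\|u\|_\infty\le L)$ satisfies Assumption 4 with the same constants. An estimator that switches between the two therefore obeys the bound with the factor $4$ in place of $2$.

Since $X_{n+1}$ is independent of $\mathcal F_n$, we may substitute it for $x$. By (5) and a union bound over the arms,
$$P(D_n>2\omega_n+2a)\le4l\,e^{-ba^2\mu_n}.\tag{6}$$
This also holds for $a>A$, because $D_n\le A$. Integrating over $a$ gives
$$ED_n\le2\omega_n+8l\int_0^\infty e^{-ba^2\mu_n}\,da\le2\omega_n+\frac{8l}{\sqrt{b\mu_n}}.$$
Together with (5) and $EB_n\le(l-1)\pi_n$, this proves the first assertion.

For the second, take $a=a_n=\sqrt{\log(4lN/\delta)/(b\mu_n)}$ in (6). With probability at least $1-\delta$, we have $D_n\le2\omega_n+2a_n$ for all $n_1<n<N$. Hoeffding's (1963) inequality states that a sum of at most $N$ independent $[0,1]$-valued variables exceeds its mean by more than $u>0$ with probability at most $e^{-2u^2/N}$. Apply it to the $B_n$ with $u=\sqrt{(N/2)\log(1/\delta)}$, and insert both bounds in (5). $\square$

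**Proof of Corollary 2.** Let $\theta=\kappa/(3\kappa+d)$. Then $\omega_n\le\rho n^{-\theta}$ and $(l-1)\pi_n=n^{-\theta}$. Since $L_1h_n\le1$ and $n-n_1\ge n/(n_1+1)$ for $n>n_1$, the quantity $\mu_n$ is at least a positive constant times $n^{1-\theta-d/(3\kappa+d)}=n^{2\theta}$. Each summand in the first bound of Theorem 2 is therefore $O(n^{-\theta})$, and the sum is $O(N^{1-\theta})$. $\square$
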